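# The Price of the Weak Null in Two-Sample Testing of Persistence Intensity Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe $n$ persistence diagrams from each of two populations, each diagram having total weight at most $K$. We determine, up to constants and for every $K$, the smallest detectable difference between the intensity functions when the points of a diagram are weakly dependent. Differences are divided by $K$ and lie in an anisotropic Sobolev ball of smoothness $s>1/2$. If the level is required only for equal diagram distributions, the minimax separation rate is $(nK)^{-s/(2s+1)}$. If it is required whenever the intensities are equal, the $L^1$ rate is

$$\{n^3K\log(1+K/n)\}^{-s/(4s+2)}+n^{-1}.$$

This weaker null is therefore free up to $K\asymp n$ and has a polynomial cost beyond that point. We also find the $L^2$ rate for $s\ge1$. The lower bound shows that every valid test must solve a tolerant testing problem. The matching test is valid in finite samples under arbitrary dependence within diagrams. For $K\ge n(\log n)^{16}$ it adapts to unknown smoothness with no loss in rate.

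## 1 Introduction

Studies in topological data analysis often have few point clouds, each with many topological features. How much do the additional features help in comparing two populations? Do $n$ diagrams with $K$ points each count as $nK$ observations, or as $n$?

The answer depends on the null hypothesis. The *strong null* says that the two diagram distributions are equal. The *weak null* says only that their intensity functions are equal. Rejecting the weak null is what justifies the conclusion that expected feature counts differ.

Han, Kim and Kim (2026) constructed an asymptotically valid test of the weak null with the classical separation rate $n^{-s/(2s+1)}$. In their model the weak null costs nothing in rate. That model keeps the size of the diagrams controlled as $n$ grows, whereas their torus experiment has about 400 points per cloud and at most 50 clouds per group. We let $n$ and $K$ vary freely and find the exact cost.

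### 1.1 Related work

**Inference for persistence intensities.** Chen et al. (2015) compared intensities by permutation. Existence and estimation are treated by Divol and Chazal (2019) and Wu et al. (2024). The closest work is Han et al. (2026), from which we take the problem, the Sobolev alternatives and a realization of diagrams by circles. Bagchi et al. (2026) give bootstrap bands for finitely many local mean contrasts, and they observe that permutation tests can over-reject under the weak null. These works do not give separation rates in terms of the size of the diagrams.

**Weak nulls.** Chung and Romano (2013) show that studentization makes permutation tests asymptotically valid for a scalar parameter. Bahadur and Savage (1956) used rare observations to move a mean undetectably. Our lower bound starts from their device.

**Tolerant testing.** A tolerant test must accept all small deviations from a null distribution (Ingster, 2001). Canonne et al. (2022) and Kania et al. (2025) found its rates up to logarithmic factors for independent samples and Gaussian noise. Our three regimes correspond to theirs. Our use of trigonometric approximation and moment matching follows Lepski et al. (1999) and Cai and Low (2011). The upper bounds in these papers rely on a known form of noise, which the weak null does not provide.

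### 1.2 Contributions

The main result, Theorem 4.2, gives the minimax rates under both nulls. Write a rate as $N_{\rm eff}^{-s/(2s+1)}$. Under the strong null, $N_{\rm eff}=nK$. Under the weak null, with $L^1$ separation, there are three regimes.

| Size of the diagrams | $N_{\rm eff}$ |
|---|---|
| $K\lesssim n$ | $nK$ |
| $n\lesssim K\lesssim n^{1+2/s}/\log n$ | $\sqrt{n^3K\log(1+K/n)}$ |
| $K\gtrsim n^{1+2/s}/\log n$ | $n^{2+1/s}$ |

With $L^2$ separation and $s\ge1$, larger diagrams stop helping already at $K\asymp n^{s/(s+1)}$. Thus, for large diagrams, no studentization or bootstrap can give uniform validity under the weak null while keeping the power available under the strong null.

The second contribution is the test that attains these rates, including the logarithm. Its level is at most $\alpha$ at every sample size, assuming only the bound $K$. It uses a statistic whose mean and variance depend on the law of the diagrams only through its first two moments.

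### 1.3 Organization

Section 2 sets up the problem, and Section 3 introduces the statistic. Section 4 defines the test and states the main results. Section 5 checks the assumptions for geometric diagrams, and Section 6 treats adaptation. Proofs are in the Supplementary Material.

## 2 Preliminaries

### 2.1 Weighted persistence intensity functions

A diagram $D$ is a finite multiset in $\Omega=\{(b,d):0\le b<d\}$. We choose units so that the scales of interest lie in $W=[0,1]^2$.

Fix a Borel weight $w:\mathbb R^2\to[0,1]$ that vanishes outside $\Omega\cap W$. We assume that $w$ is smooth and positive near some closed square $\mathcal R\subset\{0<b<d<1\}$. Put

$$D_w=\sum_{z\in D}w(z)\delta_z,\qquad D_w(\phi)=\int\phi\,dD_w .$$

If $D$ has intensity function $p$, then $\mathbb ED_w$ has density $wp$.

### 2.2 Assumptions

For an integer $K\ge1$, let $\mathcal P_K$ be the class of **all** diagram laws with $D_w(W)\le K$ almost surely. Validity is required over this class.

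Power is measured over a class $\mathcal A_K\subset\mathcal P_K$ of weakly dependent diagrams. It consists of the laws for which $\mathbb ED_w$ has a density and the following hold.

**(W1)** $\operatorname{Var}D_w(\phi)\le AK\|\phi\|_2^2$ for every bounded Borel $\phi$ on $W$.

**(W2)** For every rectangle $B\subset W$ and every $t>0$,

$$\mathbb P\Big(|D_w(B)-\mathbb ED_w(B)|>t\big(1+\sqrt{K|B|}\big)\Big)\le AK\exp(-t^{1/A}).$$

The constant $A\ge3$ is fixed. We take it large enough that $\mathcal A_K$ contains the law of $K$ independent points from any density on $\mathcal R$ bounded by $2/|\mathcal R|$. Bernstein's inequality shows that this is possible.

### 2.3 Minimax testing framework

We observe independent diagrams $X_1,\dots,X_n\sim P$ and $Y_1,\dots,Y_n\sim Q$, with $P,Q\in\mathcal P_K$ and $n\ge3$. The two nulls are

$$\mathrm H^{\rm strong}:P=Q,\qquad \mathrm H^{\rm weak}:\mathbb E_PD_w=\mathbb E_QD_w .$$

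For $P,Q\in\mathcal A_K$, put $g=w(p-q)/K$. The norm $\|g\|_1$ is, within a factor of two, the largest difference in expected weighted counts over a region, divided by $K$. For $s_1,s_2,R>0$, let $s=2/(s_1^{-1}+s_2^{-1})$ and

$$\mathcal S=\Big\{g\in L^1\cap L^2:\int(|y_1|^{2s_1}+|y_2|^{2s_2})|\hat g(y)|^2dy\le(2\pi)^2R^2\Big\}.$$

Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. The *$L^r$ separation rate* of a test is the infimum of those $\rho$ for which it has power at least $1-\beta$ whenever

$$P,Q\in\mathcal A_K,\qquad g\in\mathcal S,\qquad\|g\|_r\ge\rho .$$

Let $\rho_r^{\rm strong}$ and $\rho_r^{\rm weak}$ be the infima of this rate over all tests, possibly randomized, of level $\alpha$ for the respective null.

Constants $c,C$, and those in $\lesssim$ and $\asymp$, never depend on $n$ or $K$. Every $o(1)$ is as $n\to\infty$, uniformly in $K$.

## 3 Test statistic

Put $m=\lfloor n/3\rfloor$. A *grid* partitions $W$ into $J$ congruent rectangles $B_j$ whose sides $\lambda_1,\lambda_2$ belong to $\{1,\frac12,\frac14,\dots\}$. Let $\Pi$ denote averaging over its cells. Define

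$$\sigma^2=\frac{2AK}J,\qquad \xi_{ij}=\frac{(X_i)_w(B_j)-(Y_i)_w(B_j)}{\sigma},\qquad T=\sqrt{\frac{KJ}m},$$

and set $\mu=\mathbb E\xi_1$ and $\theta=\sqrt m\,\mu$. For all $P,Q\in\mathcal P_K$,

$$\|\xi_i\|_1\le\sqrt m\,T, \tag{1}$$

and $\theta=0$ under the weak null. For $P,Q\in\mathcal A_K$, (W1) and the definitions give

$$\|\operatorname{Cov}\xi_1\|_{\rm op}\le1,\qquad\|\theta\|_1=\frac{mT}{\sqrt{2A}}\|\Pi g\|_1,\qquad\|\theta\|_2=\sqrt{\frac{mK}{2A}}\,\|\Pi g\|_2. \tag{2}$$

By (1), diagrams too rare to appear in the sample can move $\theta$ by order $T$ in $\ell^1$. We therefore estimate a functional that grows at most linearly. For $\omega>0$, let

$$\Psi(x)=\int_{-\omega}^{\omega}\frac{1-\cos tx}{t^2}\,dt .$$

The integral over the whole line is $\pi|x|$, and $1-\cos y\ge y^2/3$ for $|y|\le1$. Hence

$$\tfrac23\min(\omega x^2,|x|)\le\Psi(x)\le\pi|x|. \tag{3}$$

Let $I$ be a set of cells, and let $N\sim\operatorname{Poisson}(m)$ be independent of the data. The *product statistic* is

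$$S=\sum_{j\in I}\int_{-\omega}^{\omega}\Big\{1-\operatorname{Re}\prod_{i=1}^N\Big(1+\frac{\mathrm it\,\xi_{ij}}{\sqrt m}\Big)\Big\}\frac{dt}{t^2}.$$

The integrand is a polynomial in $t$. A product with a Poisson number of factors is a known unbiased estimator of an exponential (Wagner, 1987; Beskos et al., 2006). Here it removes the bias without any knowledge of the noise distribution.

**Lemma 3.1.** Let $\xi_1,\xi_2,\dots$ be any bounded i.i.d. vectors in $\mathbb R^I$. Put $\theta=\sqrt m\,\mathbb E\xi_1$, $M=\mathbb E\xi_1\xi_1^\top$ and $H=\|M\|_{\rm HS}$. Then

$$\mathbb ES=\sum_j\Psi(\theta_j),\qquad\operatorname{Var}S=\sum_{a\ge1}\frac1{a!}\sum_{j,k}(M_{jk})^a\,\Psi^{(a)}(\theta_j)\Psi^{(a)}(\theta_k).$$

Suppose that $\max_jM_{jj}\le100$, and put $\Gamma=\omega e^{50\omega^2}$. For $\eta\in(0,1)$, with probability at least $1-\eta$,

$$|S-\mathbb ES|\le\tfrac12\mathbb ES+4\Gamma H/\eta. \tag{4}$$

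The unknown $H$ can be bounded from the data.

**Lemma 3.2.** Let $\hat H^2$ be the average of $\langle\xi_i,\xi_{i'}\rangle^2$ over $1\le i<i'\le2m$. Then $\mathbb E\hat H^2=H^2$. If $\|\xi_1\|_2^2\le v$ almost surely, then $H\le2\hat H+6v/(\eta m)$ with probability at least $1-\eta$.

## 4 Testing procedure

### 4.1 Test function

Fix $\kappa\in(0,1/2)$ and a family $\Lambda$ of $G$ grids. Theorem 4.2 uses a single grid, and Section 6 uses several. We suppress dependence on the grid in the notation. Set

$$x=\min(K/m,m),\qquad\omega^2=\frac\kappa{200}\log(1+x),\qquad v=Jm^{\kappa/4},\qquad\ell=\log(4/\alpha).$$

The pairs $(X_i,Y_i)$ with $i\le2m$ form the *main sample*. The next $m$ pairs form the *pilot*.

**Pilot step.** For each grid, let $\hat\mu_j$ be the lower median of the pilot values $\xi_{ij}$. Put $I=\{j:|\hat\mu_j|\le3\}$, and let $\xi_i^I$ be the restriction of $\xi_i$ to $I$.

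**Linear test.** Select a grid that maximizes $\sigma\sum_{j\notin I}|\hat\mu_j|$. On the main sample compute

$$Z_i=\frac\sigma K\sum_{j\notin I}\operatorname{sign}(\hat\mu_j)\,\xi_{ij}\in[-2,2].$$

Let $\bar Z$ and $\hat V$ be their mean and unbiased sample variance. Reject if

$$\bar Z>\sqrt{\hat V\ell/m}+10\ell/m .$$

**Product test.** For each grid, compute $S$ and $\hat H$ from the main-sample vectors $\xi_i^I$. Reject if all of the following hold.

- (a) $N\le2m$.
- (b) For every grid and every $i\le2m$, $\|\xi_i^I\|_\infty^2\le\alpha m$ and $\|\xi_i^I\|_2^2\le v$.
- (c) For every grid and every $j\in I$, $(2m)^{-1}\sum_{i\le2m}\xi_{ij}^2\le50$.
- (d) For some grid, $S>384\alpha^{-2}\{T+G^2\Gamma(\hat H+v/m)\}$.

The test $\Delta_\Lambda$ rejects when the linear test or the product test does.

### 4.2 Finite-sample validity

**Theorem 4.1.** For every $n\ge3$, $K\ge1$ and $\Lambda$, the test $\Delta_\Lambda$ has level at most $\alpha$ under $\mathrm H^{\rm weak}$ over all of $\mathcal P_K$.

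No density or lower bound on the variance is needed. A wrong choice of $A$ affects only the power.

### 4.3 Power analysis

Define

$$\varepsilon_0=(nK)^{-\frac s{2s+1}},\qquad\varepsilon_1=\{n^3K\log(1+K/n)\}^{-\frac s{4s+2}}+\frac1n,\qquad\varepsilon_2=\varepsilon_0+n^{-\frac s{s+1}}.$$

**Theorem 4.2 (Minimax rates).** Let $s>1/2$. There is $n_0$ such that, for all $n\ge n_0$ and all $K\ge1$,

$$\rho_1^{\rm strong}\asymp\rho_2^{\rm strong}\asymp\varepsilon_0,\qquad\rho_1^{\rm weak}\asymp\varepsilon_1 .$$

If $s\ge1$, then also $\rho_2^{\rm weak}\asymp\varepsilon_2$. Each weak-null rate is attained by $\Delta_\Lambda$ with a single grid and any fixed $\kappa$ satisfying $2/(2s+1)<1-2\kappa$.

The lower bound uses only simple null laws. Their diagrams have exactly $K$ points, their intensities are $O(K)$, and each is a mixture of two laws with independent points. Validity for these laws forces a test to tolerate differences with $\|g\|_1$ of order $1/n$. Moment matching then shows that such differences can imitate much larger ones.

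**Corollary 4.3.** Let $s>1/2$, $n\to\infty$ and $K/n\to\infty$. If a sequence of tests has $L^1$ separation rate $O(\varepsilon_0)$, its worst-case Type I error under the weak null is at least $1-\beta-o(1)$ along that sequence. The same holds for $L^2$ separation if $s\ge1$ and $K/n^{s/(s+1)}\to\infty$.

This follows by applying Theorem 4.2 with each $\alpha<1-\beta$, since $\varepsilon_r/\varepsilon_0\to\infty$ in the stated regimes.

## 5 Diagrams of point clouds in large regions

The parameter $K$ has a geometric meaning. Let the clouds lie in a cube of volume $V\ge1$ in $\mathbb R^\nu$, where $\nu\ge2$. Fix a homological degree $k\ge1$. Suppose that $w(b,d)=0$ whenever $d-b<\delta$, for some $\delta\in(0,1)$.

**Proposition 5.1.**

1. Every finite cloud in the cube satisfies $D_w(W)\le C_0V$, for both the Čech and the Vietoris–Rips filtration. Here $C_0=C_0(\nu,k,\delta)$.
2. Let the cloud be a Poisson process whose intensity is bounded by a fixed constant below the percolation threshold for connection distance $1$. Then the law of its Vietoris–Rips diagram belongs to $\mathcal A_K$, with $K=\lceil C_0V\rceil$ and $A$ independent of $V$.

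By part 1, Theorem 4.1 applies to arbitrary distributions of clouds in the cube.

**Remark 5.2.** The laws used in the lower bound are also geometric. By Han et al. (2026, Proposition 5.1), each $(b,d)\in\mathcal R$ is the only point of the degree-one Čech diagram of a finite subset of a circle of radius $d$. Center $K$ such circles at points of a square lattice with spacing $5$. Their complexes stay disjoint up to radius $1$. The resulting cloud fits in a square of area $O(K)$ and has exactly the prescribed diagram in $W$.

## 6 Grid-aggregated two-sample test

The grid in Theorem 4.2 depends on $s_1$ and $s_2$. Call a grid *admissible* if

$$J\le\min(Km^{1-2\kappa},\,m^4),$$

and let $\Lambda^*$ be the family of all admissible grids.

**Proposition 6.1.** Let $K\ge n(\log n)^{16}$ and $2/(2s+1)<1-2\kappa$. For large $n$, the test $\Delta_{\Lambda^*}$ has $L^r$ separation rate $O(\varepsilon_r)$ for both $r=1$ and $r=2$.

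This test does not use $s_1$, $s_2$ or $R$. The aggregated test of Han et al. (2026) loses an iterated logarithm. For large diagrams there is no such loss, because the uncertainty from unseen diagrams dominates and is shared by all grids.

## 7 Conclusion

For Sobolev alternatives with $L^1$ separation, the weak null costs nothing exactly when $K\lesssim n$. Past that point the effective sample size grows roughly as $\sqrt K$, until the separation rate reaches $1/n$.

We have not determined the weak-null rates for $s\le1/2$, or the $L^2$ rate for $s<1$. Conditions (W1) and (W2) are verified for Poisson clouds only at subcritical scales. The lower bounds concern all of $\mathcal A_K$, and we do not claim them for Poisson clouds alone. The constants in the test were chosen to simplify the proofs and would need tuning in practice.

# Supplementary Material

## A Proofs for Section 3

### A.1 Proof of Lemma 3.1

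Let $F_j(t)=\prod_{i\le N}(1+\mathrm it\xi_{ij}/\sqrt m)$. The integrand defining $S$ is bounded by $C^N$ for some constant $C$, which justifies the exchanges of integrals below. The identity $\mathbb Ez^N=e^{m(z-1)}$ gives

$$\mathbb EF_j(t)=e^{\mathrm it\theta_j},\qquad\mathbb EF_j(t)F_k(u)=e^{\mathrm it\theta_j+\mathrm iu\theta_k-tuM_{jk}}.$$

The first identity gives the mean.

For the variance, use $2\operatorname{Re}F_j(t)=F_j(t)+F_j(-t)$ and $(-tu)^a=(\mathrm it)^a(\mathrm iu)^a$. With $c_t(x)=\cos tx$, we obtain

$$\operatorname{Cov}\big(\operatorname{Re}F_j(t),\operatorname{Re}F_k(u)\big)=\sum_{a\ge1}\frac{(M_{jk})^a}{a!}\,c_t^{(a)}(\theta_j)\,c_u^{(a)}(\theta_k).$$

Integrating against $t^{-2}u^{-2}\,dt\,du$ and summing over $j,k$ proves the formula.

For $a\ge2$ we have $|\Psi^{(a)}|\le2\omega^{a-1}$. Cauchy–Schwarz and $\sin^2y\le2(1-\cos y)$ give $(\Psi')^2\le4\omega\Psi$. Since $\|M\|_{\rm op}\le H$ and $|M_{jk}|\le100$,

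$$\operatorname{Var}S\le4\omega H\,\mathbb ES+4\omega^2H^2\sum_{a\ge2}\frac{(100\omega^2)^{a-2}}{a!}\le4\Gamma H\,\mathbb ES+2\Gamma^2H^2 .$$

Chebyshev's inequality and $2\sqrt{yz}\le y/2+2z$ now give (4). ∎

### A.2 Proof of Lemma 3.2

Independence gives $\mathbb E\langle\xi_1,\xi_2\rangle^2=H^2$. The kernel $\langle\xi_1,\xi_2\rangle^2$ is at most $v^2$. Its conditional mean $\xi_1^\top M\xi_1$ is at most $vH$. The variance formula for a $U$-statistic therefore gives

$$\operatorname{Var}\hat H^2\le2vH^3/m+v^2H^2/m^2 .$$

There is nothing to prove if $H\le6v/(\eta m)$. Otherwise $y=v/(mH)<\eta/6$, and Chebyshev's inequality gives $\mathbb P(\hat H<H/2)\le\frac{16}9(2y+y^2)\le\eta$. ∎

## B Proof of Theorem 4.1

Condition on the pilot. We show that each component rejects with probability at most $\alpha/2$.

**Linear test.** We use Maurer and Pontil (2009, Theorem 4). For $n'\ge2$ i.i.d. variables in an interval of length $L$, with probability at least $1-\eta$,

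$$\bar Z-\mathbb EZ\le\sqrt{\frac{2\hat V\log(2/\eta)}{n'}}+\frac{7L\log(2/\eta)}{3(n'-1)}.$$

Apply this with $n'=2m$, $L=4$, $\eta=\alpha/2$ and $\mathbb EZ=0$.

**Product test.** Extend the main sample to an infinite i.i.d. sequence. Let $\mathcal E$ be the set of pairs of diagrams that satisfy the bounds in (b) for every grid. If $\mathbb P((X_1,Y_1)\notin\mathcal E)>\ell/(2m)$, then (b) has probability at most $e^{-\ell}\le\alpha/2$, and we are done.

Otherwise, put $\tilde\xi_i=\xi_i^I\,\mathbf 1\{(X_i,Y_i)\in\mathcal E\}$, and mark quantities built from these vectors with a tilde. On (a) and (b), the observed statistics equal their tilde versions. Since $\mathbb E\xi_1=0$, (1) gives, for every grid,

$$\|\tilde\theta\|_1=\sqrt m\,\big\|\mathbb E\big[\xi_1^I\mathbf 1\{(X_1,Y_1)\notin\mathcal E\}\big]\big\|_1\le\ell T/2. \tag{5}$$

Suppose that $\tilde M_{jj}>100$ for some grid and some $j$. The average of $\tilde\xi_{ij}^2$ over the main sample has variance at most $\alpha\tilde M_{jj}/2$. By Chebyshev's inequality for this one cell, (b) and (c) hold together with probability at most $2\alpha/\tilde M_{jj}\le\alpha/2$.

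In the remaining case, apply Lemmas 3.1 and 3.2 to every grid, with $\eta=\alpha/(4G)$. By (3) and (5), with probability at least $1-\alpha/2$ every grid satisfies

$$\tilde S\le3\ell T+\frac{4\Gamma}\eta\Big(2\tilde{\hat H}+\frac{6v}{\eta m}\Big)\le\frac{384}{\alpha^2}\Big\{T+G^2\Gamma\Big(\tilde{\hat H}+\frac vm\Big)\Big\}.$$

On this event the product test does not reject. ∎

## C Upper bounds in Theorem 4.2 and Proposition 6.1

### C.1 Two lemmas

The first lemma is a Sobolev version of a standard binning inequality; compare Arias-Castro et al. (2018).

**Lemma C.1.** If $g\in\mathcal S$ vanishes outside $W$, then for $r=1,2$,

$$\|\Pi g\|_r\ge\tfrac12\|g\|_r-C(\lambda_1^{s_1}+\lambda_2^{s_2}).$$

*Proof.* Take a smooth compactly supported $\chi$ with $0\le\chi\le1$ and $\chi=1$ on $[-1,1]^2$. For $\gamma>0$, define $g_0$ by $\hat g_0(y)=\chi(\lambda_1y_1/\gamma,\lambda_2y_2/\gamma)\hat g(y)$. Plancherel's identity and Young's inequality give

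$$\|g-g_0\|_2\le R\sum_i(\lambda_i/\gamma)^{s_i},\qquad\lambda_i\|\partial_ig_0\|_r\le C\gamma\|g\|_r .$$

Poincaré's inequality on each cell gives $\|g_0-\Pi g_0\|_{L^r(W)}\le C\gamma\|g\|_r$. Since $\Pi$ is a contraction and $|W|=1$,

$$\|g-\Pi g\|_r\le C\gamma\|g\|_r+2\|g-g_0\|_2 .$$

Choose $\gamma$ with $C\gamma=1/2$. ∎

Put $h(\theta)=\sum_j\min(\omega\theta_j^2,|\theta_j|)$.

**Lemma C.2.** Suppose that $\Lambda$ consists of one admissible grid, or that $\Lambda=\Lambda^*$ and $K\ge n(\log n)^{16}$. There is a constant $C_*$ such that the following holds for large $n$. If $P,Q\in\mathcal A_K$ and $h(\theta)\ge C_*T$ for some grid in $\Lambda$, then $\Delta_\Lambda$ has power at least $1-\beta$.

*Proof.* Apply $ye^y\le e^{2y}-1$ with $y=100\omega^2$. This gives

$$\Gamma^2\le(1+x)^\kappa-1\le\min(x,x^\kappa).$$

In both settings $G\lesssim\log^2m$. In the second, $G^2\lesssim(K/m)^{1/4}$ and $\Gamma\le(K/m)^{1/4}$. Admissibility gives $J/m\le Tm^{-\kappa}$, and $\Gamma/\omega=(1+x)^{\kappa/4}$. Hence, in both settings,

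$$G^2\Gamma\sqrt J\lesssim T,\qquad G^2\Gamma v/m\lesssim T,\qquad G^2\Gamma\max(\omega^{-1},5\sqrt m)/m=o(1). \tag{6}$$

By (2), $\mathbb P(|\xi_{ij}-\mu_j|>2)\le1/4$. By Hoeffding's inequality, with probability at least $1-Gm^4e^{-m/8}$ we have $|\hat\mu_j-\mu_j|\le2$ for all grids and cells. Condition on such a pilot.

Then $|\mu_j|\le5$ for $j\in I$. For $j\notin I$, the signs of $\mu_j$ and $\hat\mu_j$ agree, and

$$1\le|\hat\mu_j|/3\le|\mu_j|\le2|\hat\mu_j| .$$

Fix a grid with $h(\theta)\ge C_*T$, and let $h_I$ be the part of the sum $h(\theta)$ over $I$. One of two cases occurs.

*Case 1: $\sum_{j\notin I}|\theta_j|\ge C_*T/2$.* For this grid, $\sigma K^{-1}\sum_{j\notin I}|\mu_j|\ge C_*/m$. The grid selected by the linear test therefore has $\mathbb EZ\ge C_*/(6m)$. For the selected grid, (2) and $|\mu_j|\ge1$ give

$$\operatorname{Var}Z\le\sigma^2|I^c|/K^2\le(\mathbb EZ)^2 .$$

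With probability $1-o(1)$, we thus have $\bar Z\ge\frac34\mathbb EZ$ and $(\hat V\ell/m)^{1/2}\le\frac14\mathbb EZ$. The linear test then rejects, provided $C_*>120\ell$.

*Case 2: $h_I\ge C_*T/2$.* Since $h_I\le5J\sqrt m$ and $C_*\ge10$, this case forces $K\le Jm^2\le m^6$. Apply (W2) with $t=(\log m)^{2A}$ and take a union bound. With probability $1-o(1)$, for all grids, all cells and all $i\le2m$,

$$|\xi_{ij}-\mu_j|\le u:=t\big(1+\sqrt{J/K}\big)\le2tm^{1/2-\kappa}.$$

This gives the first bound in (b). If $J\le K$, then $\|\xi_i^I\|_2^2\le(5+2t)^2J$. If $J>K$, then (1) gives $\|\xi_i^I\|_2^2\le\sqrt{KJ}\,(5+u)\le(5+2t)J$. So (b) holds for large $m$.

The variables $\min\{(\xi_{ij}-\mu_j)^2,u^2\}$ have mean at most $1$ and variance at most $u^2$. By Bernstein's inequality, their average over $i$ exceeds $4$ with probability at most $e^{-cm/u^2}\le e^{-m^\kappa}$. A union bound and $(5+2)^2\le50$ give (c) with probability $1-o(1)$. Condition (a) also has probability $1-o(1)$.

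It remains to check (d) on the fixed grid. The vectors $\xi_i^I$ satisfy $M_{jj}\le26$ and

$$H\le\sqrt J+\frac1m\sum_{j\in I}\theta_j^2\le\sqrt J+\frac{\max(\omega^{-1},5\sqrt m)}m\,h_I .$$

By (6), $G^2\Gamma H\le CT+o(1)h_I$. By (3), (4) and Markov's inequality, with probability at least $1-\beta/2$,

$$S\ge h_I/3-16\Gamma H/\beta,\qquad\hat H\le2H/\sqrt\beta .$$

On this event, $S$ exceeds the threshold in (d) by at least $(\frac13-o(1))h_I-CT$. This is positive for large $C_*$. ∎

### C.2 The weak null

Let $\varepsilon=\varepsilon_r$ with $r\in\{1,2\}$. Choose the grid with $\varepsilon^{1/s_i}/2<\lambda_i\le\varepsilon^{1/s_i}$, so that $J\asymp\varepsilon^{-2/s}$. Since $\varepsilon\ge\max(\varepsilon_0,1/n)$,

$$J\lesssim\min\{(nK)^{2/(2s+1)},\,n^{2/s}\}.$$

The grid is therefore admissible for large $n$.

We claim that

$$\omega^2m^3K\varepsilon^{4+2/s}\gtrsim1,\qquad\text{or equivalently}\qquad\omega mK\varepsilon^2\gtrsim T. \tag{7}$$

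First take $r=1$. If $K\le m^5$, then $\omega^2\asymp\log(1+K/n)$, and the first term of $\varepsilon_1$ gives (7). If $K>m^5$, use $\omega\gtrsim1$ and $\varepsilon^{4+2/s}\ge n^{-8}$.

For $r=2$ it suffices to check that $\varepsilon_1\lesssim\varepsilon_2$. The first term of $\varepsilon_1$ is of order $\varepsilon_0$ when $K\le n$. When $K\ge n$, it is at most $Cn^{-2s/(2s+1)}\le Cn^{-s/(s+1)}$.

Now suppose that $\|g\|_r\ge4C_1\varepsilon$, with $C_1$ large. Lemma C.1 gives $\|\Pi g\|_r\ge C_1\varepsilon$. We use the inequalities

$$h(\theta)\ge\min\Big\{\frac{\omega\|\theta\|_1^2}{4J},\frac{\|\theta\|_1}2\Big\},\qquad h(\theta)\ge\min\{\omega\|\theta\|_2^2,\|\theta\|_2\}.$$

The first follows by splitting the coordinates at $|\theta_j|=1/\omega$ and applying Cauchy–Schwarz. The second follows from $|\theta_j|\ge\theta_j^2/\|\theta\|_2$. By (2),

$$h(\theta)\gtrsim C_1\min\{\omega mK\varepsilon^2,\ m\varepsilon T\}\quad(r=1),$$

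$$h(\theta)\gtrsim C_1\min\{\omega mK\varepsilon^2,\ m\varepsilon^{1+1/s}T\}\quad(r=2).$$

We have $n\varepsilon_1\ge1$ and $n\varepsilon_2^{1+1/s}\ge1$. Together with (7), this gives $h(\theta)\gtrsim C_1T$. Lemma C.2 now proves the weak-null upper bounds and Proposition 6.1. ∎

### C.3 The strong null

This is a two-moment argument, as in Kim et al. (2022). Choose the grid as above with $\varepsilon=\varepsilon_0$. Using all $n$ pairs, put

$$U_a=\sum_{i<i'}\langle\xi_i,\xi_{i'}\rangle^a,\qquad a=1,2,$$

and reject if $U_1>\sqrt{U_2/\alpha}$.

If $P=Q$, multiplying the $\xi_i$ by independent random signs preserves their joint law and the value of $U_2$. Over these signs, $U_1$ has mean zero and variance $U_2$. The level is therefore at most $\alpha$.

For $P,Q\in\mathcal A_K$, (2) gives

$$\mathbb EU_1=\tbinom n2\|\mu\|_2^2,\qquad\operatorname{Var}U_1\le n^3\|\mu\|_2^2+n^2J,\qquad\mathbb EU_2\le n^2\big(\sqrt J+\|\mu\|_2^2\big)^2 .$$

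For large $n$, the power is thus at least $1-\beta$ once $n\|\mu\|_2^2\ge C\sqrt J$. Now $n\|\mu\|_2^2\asymp nK\|\Pi g\|_2^2$ and $nK\varepsilon_0^2\asymp\sqrt J$. Lemma C.1 gives $\rho_2^{\rm strong}\lesssim\varepsilon_0$. Since $\|g\|_1\le\|g\|_2$, also $\rho_1^{\rm strong}\lesssim\varepsilon_0$. ∎

## D Lower bounds in Theorem 4.2

Let $f_0$ be the uniform density on $\mathcal R$. For a density $f$ on $\mathcal R$, let $P_f$ be the law of a diagram of $K$ independent points drawn from $f$. Write $\mathbb P_f$ for the law of the data when $(P,Q)=(P_f,P_{f_0})$. In this case $g=w(f-f_0)$.

### D.1 Valid tests are tolerant

**Lemma D.1.** Every test of level $\alpha$ under the weak null satisfies

$$\mathbb P_f(\text{reject})\le\alpha+n\|f-f_0\|_1 .$$

*Proof.* Let $t=\|f-f_0\|_1/2$, which we may assume positive. Let $f_\pm=(f-f_0)_\pm/t$, and put

$$P'=\frac{P_f+tP_{f_-}}{1+t},\qquad Q'=\frac{P_{f_0}+tP_{f_+}}{1+t}.$$

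Both laws belong to $\mathcal P_K$ and have intensity $K\max(f,f_0)/(1+t)$. The law of the data under $(P',Q')$ is within total variation distance $2nt$ of $\mathbb P_f$. ∎

### D.2 Perturbations and priors

Fix a nonzero smooth $\psi$ supported in $(0,1)^2$, with $\int\psi=0$ and $|\psi|\le1$. Given $\varepsilon\le1$, divide $\mathcal R$ into $k_1\times k_2$ congruent cells, where $k_i=\lceil\varepsilon^{-1/s_i}\rceil$. In this section $J=k_1k_2\asymp\varepsilon^{-2/s}$.

Let $\psi_j$ be $\psi$ transported affinely to cell $j$. For $\eta\in[-1,1]^J$, define

$$f_\eta=f_0\Big(1+\sum_j\eta_j\psi_j\Big),\qquad g_\eta=w(f_\eta-f_0),\qquad|\eta|_r=\Big(\frac1J\sum_j|\eta_j|^r\Big)^{1/r}.$$

Then $P_{f_\eta}\in\mathcal A_K$, and

$$\|f_\eta-f_0\|_1\le|\eta|_1,\qquad\|g_\eta\|_r\gtrsim|\eta|_r,\qquad g_\eta\in\mathcal S\ \text{ if }\ |\eta|_2\le c\varepsilon. \tag{8}$$

For the last claim, disjointness of the supports and Leibniz's rule give $\|\partial_i^ag_\eta\|_2\le C_ak_i^a|\eta|_2$ for integers $a\ge0$. Hölder's inequality in the Fourier domain extends this bound to the order $s_i$.

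**Lemma D.2.** Let $\pi_0,\pi_1$ be probability measures on $[-1,1]$ with $\pi_0(\{0\})\ge1/2$. Let $\Delta_a$ be the difference of their $a$th moments, and put $\zeta=2nK\|\psi\|_2^2/J$. The mixtures of $\mathbb P_{f_\eta}$ under $\pi_0^{\otimes J}$ and $\pi_1^{\otimes J}$ have total variation distance at most

$$\Big(J\sum_{a\ge1}\frac{\zeta^a\Delta_a^2}{a!}\Big)^{1/2}+\frac4{nK}.$$

*Proof.* The second sample does not depend on $\eta$. The first can be simulated from a Poisson process of intensity $2nKf_\eta$, unless that process has fewer than $nK$ points. This has probability at most $2/(nK)$. It therefore suffices to compare the two mixed Poisson processes, whose restrictions to different cells are independent.

On cell $j$, the likelihood ratio of $\eta_j=y$ to $\eta_j=0$ is $\mathcal L_y=\prod_z(1+y\psi_j(z))$. It satisfies $\mathbb E_0\mathcal L_y\mathcal L_{y'}=e^{\zeta yy'}$. Since $\int\mathcal L_y\,d\pi_0\ge1/2$, the $\chi^2$ divergence on one cell is at most

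$$2\,\mathbb E_0\Big(\int\mathcal L_y\,d(\pi_1-\pi_0)(y)\Big)^2=2\sum_{a\ge1}\frac{\zeta^a\Delta_a^2}{a!}.$$

The Kullback–Leibler divergence is bounded by the $\chi^2$ divergence and adds over cells. Pinsker's inequality finishes the proof. ∎

The next lemma matches many moments while keeping the second moment small. The latter property keeps the alternatives inside the Sobolev ball without a logarithmic loss.

**Lemma D.3.** There are absolute constants $c,C$ with the following property. Let $L$ be a positive odd integer and let $0<y\le c/L$. Then there are symmetric probability measures $\pi_0',\pi_1'$ on $[-1,1]$ with equal moments up to order $L$, such that

$$\pi_0'(\{0\})\ge\tfrac12,\qquad\pi_1'(\{-y,y\})\ge\tfrac12,\qquad\int|z|\,d\pi_0'\le CLy^2,\qquad\int z^2d\pi_i'\le Cy^2 .$$

*Proof.* Write $\mathrm T_a$ for the Chebyshev polynomial of degree $a$. The zeros of $\mathrm T_{2L}$ are

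$$z_{\pm k}=\pm\sin\frac{(2k-1)\pi}{4L},\qquad1\le k\le L.$$

They satisfy $|z_k|\ge|k|/(2L)$ and $|\mathrm T_{2L}'(z_k)|\ge2L$. For $y\le1/(4L)$, their Lagrange polynomials therefore obey

$$|l_k(y)|=\frac{|\mathrm T_{2L}(y)|}{|\mathrm T_{2L}'(z_k)|\,|y-z_k|}\le\frac1{L|z_k|}.$$

The polynomial $F(z)=\mathrm T_L(z)/(Lz)$ has degree $L-1$. It satisfies $|F(z_k)|\le1/(L|z_k|)$ and $|F(y)|=\sin(L\arcsin y)/(Ly)\ge1/2$.

For $2\le a\le L+2$, the polynomial $z^{a-2}F(z)$ has degree below $2L$. Interpolating it at the $z_k$ gives

$$y^a=\sum_kc_kz_k^a,\qquad c_k=\frac{y^2F(z_k)l_k(y)}{z_k^2F(y)},\qquad|c_k|\le\frac{2y^2}{L^2z_k^4}.$$

It follows that $\sum_k|c_k||z_k|^a\le Cy^2L^{2-a}$ for $a=0,1,2$. For small $c$, this gives $\sum_k|c_k|\le1$.

Take the measures $\frac12\sum_kc_k^+\delta_{z_k}$ and $\frac12(\delta_y+\sum_kc_k^-\delta_{z_k})$. Complete each to a probability measure with an atom at zero, and symmetrize. The results are $\pi_0'$ and $\pi_1'$. ∎

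### D.3 Completion of the proof

Below, $\gamma>0$ is a sufficiently small constant. Implicit constants do not depend on it.

**Step 1: the term $\varepsilon_0$.** This is the classical argument of Ingster. Take $\varepsilon=\varepsilon_0$ and $\pi_0=\delta_0$, and let $\pi_1$ be uniform on $\{\pm\gamma\varepsilon\}$. Since $\zeta\varepsilon^2\asymp J^{-1/2}$,

$$J\sum_a\zeta^a\Delta_a^2/a!=J\{\cosh(\zeta\gamma^2\varepsilon^2)-1\}\lesssim\gamma^4 .$$

By (8), all these alternatives lie in $\mathcal S$ and have $\|g_\eta\|_r\gtrsim\gamma\varepsilon_0$. By Lemma D.2, a test of level $\alpha$ has average power at most $\alpha+C\gamma^2+o(1)<1-\beta$. Hence $\rho_r^{\rm weak}\ge\rho_r^{\rm strong}\gtrsim\varepsilon_0$.

**Step 2: the terms that do not depend on $K$.** Take $J=1$ and $\eta=\gamma/n$. Lemma D.1 and (8) give $\rho_1^{\rm weak}\gtrsim1/n$.

For $s\ge1$, take $\varepsilon=n^{-s/(s+1)}$ and $\eta=(\gamma\varepsilon\sqrt J,0,\dots,0)$. This vector lies in $[-1,1]^J$, because $\varepsilon\sqrt J\asymp\varepsilon^{1-1/s}\le1$. It has $|\eta|_2=\gamma\varepsilon$ and $|\eta|_1\le\gamma/n$. Lemma D.1 and (8) give $\rho_2^{\rm weak}\gtrsim n^{-s/(s+1)}$. Together with Step 1, this proves the $L^2$ lower bound.

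**Step 3: the intermediate regime.** Let $\varepsilon=\{n^3K\log(1+K/n)\}^{-s/(4s+2)}$. By Steps 1 and 2, we may assume that $K\ge n$ and $\varepsilon\ge1/n$. Then $K\lesssim n^5$.

Let $L$ be the least odd integer that is at least $\log(1+K/n)$, so $L\lesssim\log n$. Put

$$\tau=e^{-1}\sqrt{L/\zeta},\qquad y=\gamma\varepsilon/\tau .$$

The relation $\varepsilon^{4+2/s}\asymp(n^3KL)^{-1}$ gives

$$J\asymp\varepsilon^4n^3KL,\qquad\tau\asymp\varepsilon^2nL,\qquad y\asymp\frac\gamma{n\varepsilon L}. \tag{9}$$

Thus $yL\lesssim\gamma$, and Lemma D.3 applies. Since $K\ge n$, we also have $\tau\lesssim n^{-(2s-1)/(2s+1)}\log n=o(1)$. Let $\pi_i$ be the image of $\pi_i'$ under $z\mapsto\tau z$.

*The two mixtures are close.* We have $\Delta_a=0$ for $a\le L$, and $|\Delta_a|\le Cy^2\tau^a$ for $a>L$. Use $\zeta\tau^2=L/e^2$, the bound $a!\ge(a/e)^a$, and (9). This gives

$$J\sum_a\frac{\zeta^a\Delta_a^2}{a!}\lesssim Jy^4\sum_{a>L}e^{-a}\lesssim\frac{\gamma^4K}{nL^3}\,e^{-L}\le\gamma^4 .$$

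*A valid test rarely rejects under either mixture.* By (9),

$$\mathbb E_{\pi_0}|\eta|_1\lesssim\tau Ly^2\asymp\gamma^2/n .$$

Lemma D.1 bounds the average rejection probability under $\pi_0^{\otimes J}$ by $\alpha+C\gamma^2$. By Lemma D.2, the average under $\pi_1^{\otimes J}$ is at most $\alpha+C\gamma^2+o(1)$.

*The second prior concentrates on separated alternatives.* We have $\mathbb E_{\pi_1}|\eta|_2^2\lesssim\gamma^2\varepsilon^2$. By (8) and Markov's inequality, $g_\eta\in\mathcal S$ with probability at least $1-C\gamma^2$. With probability $1-o(1)$, at least a quarter of the coordinates equal $\pm\gamma\varepsilon$. In that case $\|g_\eta\|_1\gtrsim\gamma\varepsilon$.

For small $\gamma$ and large $n$, one of these alternatives is therefore rejected with probability below $1-\beta$. Hence $\rho_1^{\rm weak}\gtrsim\varepsilon$, which completes the proof of Theorem 4.2. ∎

## E Proof of Proposition 5.1

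**Part 1.** This is a packing argument; compare Edelsbrunner et al. (2024). Take a maximal $\delta/8$-separated subset of the cloud. For either filtration, the bottleneck distance between diagrams is at most twice the Hausdorff distance between the clouds (Chazal et al., 2014).

Every point of $D$ with positive weight is therefore matched to a distinct point of the subset's diagram that is born before time $2$. The number of such points is at most the number of $k$-simplices of the subset at time $2$. By separation, this is at most $C_0V$.

**Part 2.** Join points of the cloud $\mathcal X$ at distance at most $1$. The restriction of $D$ to $W$ is the sum of the contributions of the components $\mathcal C$ of this graph. A component contributes at most $|\mathcal C|^{k+1}$ points. Each has the form $(|e|,|e'|)$ for two distinct edges of $\mathcal C$.

In a subcritical Poisson process, the component of an inserted point has a size with exponential tail (Penrose, 2003, Section 10.1). By monotone coupling and a union bound, this holds uniformly for $\mathcal X$ with up to four inserted points.

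We claim that, for $a\ge0$ and Borel $\phi\ge0$ on $W$,

$$\mathbb E\sum_{\mathcal C}|\mathcal C|^a\sum_{e\ne e'\text{ in }\mathcal C}\phi(|e|,|e'|)\le C_aV\int_W\phi. \tag{10}$$

Apply the multivariate Mecke formula to the three or four endpoints of $e$ and $e'$. Two edges at distance $t$ lie in one component only if that component has at least $t$ points. After inserting the endpoints, the expectation of $|\mathcal C|^a$ on that event is thus at most $C_ae^{-ct}$. Integrating over the positions of the edges, with polar coordinates for each edge vector, gives (10).

In particular $\mathbb ED_w(B)\le CV|B|$ for Borel $B$, so $\mathbb ED_w$ has a density.

*Condition (W1).* Let $F=D_w(\phi)$. The Poisson Poincaré inequality (Last and Penrose, 2017, Theorem 18.7) and the Mecke formula give

$$\operatorname{Var}F\le\mathbb E\sum_{z\in\mathcal X}\{F(\mathcal X)-F(\mathcal X\setminus\{z\})\}^2 .$$

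Deleting $z\in\mathcal C$ changes $F$ by at most $2|\mathcal C|^{k+1}\max_{e\ne e'}|\phi(|e|,|e'|)|$. Applying (10) to $\phi^2$ with $a=2k+3$ proves (W1).

*Condition (W2).* Let $F=D_w(B)$, $t\ge1$ and $l=t^{1/(\nu+k+2)}$. Let $F'$ be the contribution of the components with at most $l$ points. The exponential tail gives

$$\mathbb P(F\ne F')+\mathbb E(F-F')\le CVe^{-cl}. \tag{11}$$

Tile space by cubes of side $l$. Assign each of these components to the cube that contains its lexicographically first point. The contribution of a cube depends only on the points within distance $l$ of it. The cubes thus split into $4^\nu$ classes, within each of which the contributions are independent.

Distinct components are more than distance $1$ apart, so each contribution lies in $[0,\Theta]$ with $\Theta=Cl^{\nu+k+1}$. The variances sum to at most $\Theta\,\mathbb EF'\le C\Theta K|B|$. Bernstein's inequality in each class gives

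$$\mathbb P\Big(|F'-\mathbb EF'|>\tfrac t2\big(1+\sqrt{K|B|}\big)\Big)\le Ce^{-ct/\Theta}\le Ce^{-c'l}.$$

If the right side of (11) is at most $1/2$, these two displays bound the probability in (W2) by $C'Ve^{-c''l}$. Otherwise that bound is trivial. Enlarging $A$ gives (W2). ∎
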